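# The Number of Vertices Determines the Complexity of Minimax Regret in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study Markov decision processes whose rewards are known only to lie in a polytope. Two problems are considered: evaluating the maximum regret of a strategy, and finding a strategy that minimizes it. Xu and Mannor proved that evaluation is NP-hard for specially constructed polytopes. We show that no special construction is needed. Satisfiability of Boolean circuits with $\lfloor\log_2 N\rfloor$ inputs reduces, in randomized polynomial time, to both problems over every simple polytope with $N$ vertices. It also reduces to both problems over every decision process with $N$ distinct deterministic strategies. Under a non-uniform hypothesis on circuit satisfiability, this classifies every class of constraint matrices and every class of dynamics: either exhaustive enumeration takes polynomial time, or its factor $N$ cannot be improved to $N^{1-\epsilon}$. For explicit classes the randomized Strong Exponential Time Hypothesis suffices. For example, with $d$ uncertain rewards the optimal exponential factor is $2^d$ for interval bounds, and $4^d$ when pairwise differences are bounded as well.**

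## I. INTRODUCTION

The rewards of a Markov Decision Process (MDP, cf. [1]) are often specified only through linear constraints, such as intervals, budgets or comparisons. A strategy can then be judged by its *maximum regret*: the largest amount, over all admissible rewards, by which it falls short of the best strategy for those rewards. A minimizer of this quantity is a *MiniMax Regret* (MMR) strategy.

Xu and Mannor [2, Theorem 3.1] proved that evaluating the maximum regret is NP-complete. Their reduction writes an integer program into the inequalities that describe the rewards. It concerns evaluation, and does not treat the task of finding an MMR strategy without reporting its regret. They also showed that an MMR strategy can be found efficiently from a short list of the vertices of the polytope, or from a short list of candidate strategies [2, Theorems 4.5 and 4.8].

Later algorithms use constraint generation [3] or enumerate nondominated strategies [4], [5]. The reduction to vertices is studied in general form in [6]. For linear programs with interval costs, evaluating the maximum regret is strongly NP-hard [7], and Kasperski and Zieliński [8] recently proved the same for finding a minimizer. Hardness results for regret under uncertain transitions appear in [9]. In convex maximization, hardness is known for particular families such as parallelotopes [10] and zonotopes [11].

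These lower bounds concern polytopes, or families of polytopes, chosen to suit the reduction. A modeler, however, starts from a given type of constraint or a given type of dynamics, and wants to know whether that structure allows anything better than enumeration. We answer this question for all types at once, in the spirit of Grohe's classification of homomorphism problems [12]. The contributions are as follows.

- In Section II we show how a convex function can evaluate an arbitrary Boolean circuit on the vertices of a prescribed polytope.
- In Section III we prove the main results. Every simple or 0/1 uncertainty set with at least $2^k$ vertices makes both problems as hard as satisfiability with $k$ variables. So does every MDP with at least $2^k$ distinct deterministic strategies. These reductions are unconditional.
- In Section IV we give algorithms whose running time is linear in the number of vertices, up to a polynomial factor.
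- In Section V we derive the dichotomy, and show that its hypothesis is necessary when algorithms may use advice.

Several ingredients are borrowed. Negation on inputs of fixed weight is Berkowitz's idea (see [13]), and carrying each bit with its complement is the double-rail method [14]. We use affine hashing as in [15]. Circuits were simulated by MDPs in [16], and the polytope in Lemma 3.4 is an instance of the formulation in [17]. Section IV combines standard methods. What we add is the transfer of hardness to an arbitrary prescribed polytope or MDP, with no loss in the exponent.

### A. Preliminaries and Notations

All input data are rational. An MDP has a finite state set $S$, finite action sets $A_s$, transition probabilities $p$, an initial distribution $\alpha$ and a discount factor $\gamma\in(0,1)$. The horizon is infinite, and strategies may be randomized and history dependent. Under a reward vector $r$, a strategy $\pi$ earns $r^\top x^\pi$, where $x^\pi$ is its vector of discounted state-action frequencies. These vectors form the polytope

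$$\mathcal X=\Big\{x\ge 0:\ \sum_{a}x(s',a)-\gamma\sum_{s,a}p(s'|s,a)x(s,a)=\alpha(s')\ \ \forall s'\Big\}.$$

We use the following standard facts [1]. The coordinates of each $x\in\mathcal X$ sum to $1/(1-\gamma)$. A stationary strategy with $\pi(a|s)$ proportional to $x(s,a)$ realizes $x$. The vertices of $\mathcal X$ are the frequency vectors of the deterministic stationary strategies.

We write $v(Q)$ for the number of vertices of a polytope $Q$. Thus $v(\mathcal X)$ counts the deterministic stationary strategies, where two are identified if they agree on the states they reach.

The uncertainty set is

$$\mathcal R=\{r_0+\Phi\theta:\theta\in\Theta\},\qquad \Theta=\Theta(H,b)=\{\theta\in\mathbb R^d:H\theta\le b\},$$

where $H$ has $m$ rows and $\Theta$ is nonempty and bounded. An instance is *plain* if each $\theta_j$ is the reward of one state-action pair and all other rewards are known. Plain instances are a special case of the model in [2].

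The maximum regret is

$$R(x)=\max_{r\in\mathcal R,\ x'\in\mathcal X}r^\top(x'-x),\qquad R(\pi)=R(x^\pi).$$

The *evaluation problem* is to compute $R(\pi)$ for a given stationary $\pi$. The *strategy problem* is to output a stationary MMR strategy. The bit length of an instance is denoted by $L$.

A system $(H,b)$ is *nondegenerate* if exactly $d$ inequalities are tight at each vertex. The facet description of any simple $d$-polytope is nondegenerate. The system is *0/1* if all vertices lie in $\{0,1\}^d$.

We use three facts on rational polyhedra.

- **(F1)** Given a polytope by inequalities and an affine function, one can compute in polynomial time a $\delta\in(0,1)$ smaller than every positive value that the function takes at a vertex. This follows from Cramer's rule.
- **(F2)** If a nonempty polyhedron in $\mathbb R^n$ is defined by inequalities of length at most $\varphi$ each, it contains a point of length $\mathrm{poly}(n,\varphi)$ [18, Theorem 10.2].
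- **(F3)** Given a separation oracle for such a polyhedron, a linear function of length at most $\varphi$ can be optimized over it exactly with $\mathrm{poly}(n,\varphi)$ steps and oracle calls [19, Theorem 6.4.9].

Boolean circuits have fan-in two, and $|C|$ is the size of a circuit $C$.

## II. BOOLEAN COMPUTATION ON THE VERTICES OF A POLYTOPE

The optimal value of an MDP is convex in the rewards. This section therefore builds convex functions that take prescribed Boolean values at the vertices of a polytope. The vertices are never listed.

*Definition 2.1:* A *convex circuit* is an acyclic circuit whose leaves are rational affine functions and whose gates have the form $g_1+g_2$ or $\max\{g_1,g_2\}$.

Every node computes a convex function. On values in $\{0,1\}$ we have

$$g_1\vee g_2=\max\{g_1,g_2\},\qquad g_1\wedge g_2=\max\{0,\,g_1+g_2-1\}.\tag{1}$$

Negation is unavailable, so it has to be supplied by the polytope.

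*Definition 2.2:* A *decoder* for a polytope $Q$ is a convex circuit with outputs $z_1,\bar z_1,\dots,z_n,\bar z_n$ such that:

1) at every vertex, $z_i\in\{0,1\}$ and $\bar z_i=1-z_i$ for all $i$;
2) distinct vertices give distinct vectors $z$.

*Lemma 2.3:* A decoder can be constructed in polynomial time for the polytope of a 0/1 system, for the polytope of a nondegenerate system, and for the polytope $\mathcal X$ of any MDP.

*Proof:* For a 0/1 system take $z_i=\theta_i$ and $\bar z_i=1-\theta_i$.

For a nondegenerate system, use (F1) to choose $\delta$ below all positive slacks at vertices. For $i=1,\dots,m$ put

$$z_i=\max\Big\{0,\ 1-\frac{b_i-H_i\theta}{\delta}\Big\},\qquad \bar z_i=\sum_{j\ne i}z_j-(d-1).$$

At a vertex, $z$ is the indicator vector of the tight inequalities, which determines the vertex. There $\sum_jz_j=d$, so $\bar z_i=1-z_i$.

For $\mathcal X$, choose $\delta$ below all positive coordinates of vertices, and put

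$$z_{s,a}=\max\{0,\,1-x(s,a)/\delta\}.$$

At a vertex, $z$ indicates the zero coordinates, and again it determines the vertex. The number of zero coordinates may vary, so the complements need a different construction.

Let the vertex be $x^\pi$, with $\pi$ deterministic and stationary. Then $x^\pi(s,a)>0$ if and only if $\pi$ reaches $s$ and $\pi(s)=a$. Using (1), define

$$\chi_{s,a}=\bigwedge_{a'\in A_s\setminus\{a\}}z_{s,a'},$$

where an empty conjunction equals 1. If $\pi$ reaches $s$, then $\chi_{s,a}=1$ exactly for $a=\pi(s)$. Let $\rho^0_s$ be the constant 1 if $\alpha(s)>0$, and 0 otherwise. Set

$$\rho^{t+1}_{s'}=\rho^t_{s'}\vee\bigvee_{(s,a):\,p(s'|s,a)>0}\big(\rho^t_s\wedge\chi_{s,a}\big).$$

By induction, $\rho^t_s=1$ if and only if $\pi$ reaches $s$ with positive probability within $t$ transitions. Hence $\bar z_{s,a}=\rho^{|S|}_s\wedge\chi_{s,a}$ equals $1-z_{s,a}$. ■

The vectors $z$ may form an irregular subset of $\{0,1\}^n$. Hashing turns them into all the inputs of a given circuit.

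*Theorem 2.4:* Suppose we are given a decoder for $Q$ and a Boolean circuit $C$ with $k\ge1$ inputs, where $2^k\le v(Q)$. A randomized polynomial-time algorithm constructs a convex circuit $f$, with values in $\{-1,1\}$ at the vertices of $Q$, such that:

1) if $C$ is unsatisfiable, then $f\le-1$ on $Q$;
2) if $C$ is satisfiable and the random choices are *good*, then $f=1$ at some vertex.

The random choices are good with probability at least $3/4$. Whether they are good depends only on the decoder, on $Q$ and on $k$.

*Proof:* Let $Z\subseteq\mathbb F_2^n$ be the set of vectors $z$ of the vertices, so that $|Z|\ge2^k$. Draw independent uniformly random affine maps $h_1,\dots,h_{k+2}:\mathbb F_2^n\to\mathbb F_2^k$. Call them good if $\bigcup_th_t(Z)=\mathbb F_2^k$.

Fix $t$ and $y\in\mathbb F_2^k$, and let $Y$ count the $z\in Z$ with $h_t(z)=y$. The values $h_t(z)$ are uniform and pairwise independent. Thus $\mu=\mathbb EY\ge1$ and $\mathbb EY^2\le\mu^2+\mu$. The Cauchy–Schwarz inequality gives

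$$\Pr(Y>0)\ge\frac{\mu^2}{\mu^2+\mu}\ge\frac12.$$

By independence and a union bound over $y$, the maps fail to be good with probability at most $2^k2^{-(k+2)}=1/4$.

The function $F(z)=\bigvee_tC(h_t(z))$ has a Boolean circuit of polynomial size. Simulate it by a convex circuit that carries each wire together with its complement. The decoder supplies these pairs for the inputs. A negation swaps the two members of a pair. Conjunctions and disjunctions are handled by (1) and De Morgan's laws.

Put $f=F+F-1$. Claim 2 follows from the definition of good maps. If $C$ is unsatisfiable, then $f=-1$ at every vertex, and convexity gives claim 1. ■

For nondegenerate and 0/1 systems we have $k\le n\le m$. With balanced trees for sums, parities and disjunctions, $f$ then has depth $O(\log m+\mathrm{depth}(C))$.

## III. COMPUTATIONAL COMPLEXITY

In this section one half of the instance is prescribed, and the reduction may design only the other half. "Good" refers throughout to the random choices of Theorem 2.4.

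### A. Prescribed uncertainty set

*Theorem 3.1:* Fix a rational $\gamma\in(0,1)$. Suppose we are given a nondegenerate or 0/1 system with polytope $\Theta$, and a Boolean circuit $C$ with $k\ge1$ inputs, where $2^k\le v(\Theta)$. A randomized polynomial-time algorithm constructs two plain instances over this same $\Theta$, each with a distinguished stationary strategy $\pi^0$, such that:

1) If $C$ is unsatisfiable, then $R(\pi^0)=0$ in the first instance, and $x^{\pi^0}$ is the unique minimizer of $R$ in the second.
2) If $C$ is satisfiable and the random choices are good, then $R(\pi^0)>0$ in the first instance, and $\pi^0$ is not an MMR strategy in the second.

Both MDPs have at most three actions per state, and all known rewards are 0 or 1. Both reach an absorbing state within $O(\log m+\mathrm{depth}(C))$ steps.

*Proof:* The following lemma turns convex circuits into an MDP. It adds a common affine term to all values, which allows negative coefficients and cancels in the regret.

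*Lemma 3.2:* Given convex circuits $g_0,\dots,g_l$ on $\mathbb R^d$, one can construct in polynomial time a plain MDP with an initial state whose actions are $a_0,\dots,a_l$, an affine function $B$, and a number $\eta>0$, with the following properties. For every $\theta$, the best performance among strategies that start with $a_i$ is $B(\theta)+\eta g_i(\theta)$. If $g_i$ is a leaf, no further choice is met after $a_i$.

*Proof:* Arrange the nodes in layers $0,\dots,D$. The leaves form layer 0, each gate reads from the preceding layer, and the outputs lie in layer $D$. To achieve this, introduce zero nodes $o_0=0$ and $o_t=o_{t-1}+o_{t-1}$, and copy a node $g$ from layer $t$ to layer $t+1$ as $g+o_t$.

Create states $e_1,\dots,e_{d+2}$ with one action each and with rewards $\theta_1,\dots,\theta_d,1,0$. They lead to an absorbing state. All other rewards are zero. Let

$$\beta(\theta)=\frac{\theta_1+\dots+\theta_d+1}{d+2}.$$

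Each node becomes a state, as follows.

- A leaf $\sum_{j\le d}c_j\theta_j+c_{d+1}$ has one action. With $c_{d+2}=-\sum_{j\le d+1}c_j$, it moves to $e_j$ with probability $1/(d+2)+\varepsilon c_j$. Here $\varepsilon>0$ is common to all leaves, and small enough to make these numbers nonnegative.
- A sum gate has one action. It moves to each of its two inputs with probability $1/2$.
- A maximum gate in layer $t$ has one action for each input. That action moves to the input or to $o_{t-1}$, each with probability $1/2$.

By induction on $t$, the optimal value at a node $g$ of layer $t$ is

$$\gamma^{t+1}\big(\beta(\theta)+\varepsilon2^{-t}g(\theta)\big).$$

Add an initial state at which $a_i$ leads to the output $g_i$. The claim holds with $B=\gamma^{D+2}\beta$ and $\eta=\gamma^{D+2}\varepsilon2^{-D}$. Copies of a leaf involve only sum gates, so they offer no choice. ■

We return to the theorem. Let $f$ be given by Lemma 2.3 and Theorem 2.4 for $Q=\Theta$.

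*First instance.* Apply Lemma 3.2 to $(g_0,g_1)=(0,f)$, and let $\pi^0$ start with $a_0$. Then

$$R(\pi^0)=\eta\max_{\theta\in\Theta}\max\{0,f(\theta)\}.$$

This equals 0 in case 1 and $\eta$ in case 2.

*Second instance.* Since $v(\Theta)\ge2$, some coordinate is not constant on $\Theta$. By linear programming, rescale it to an affine function $\tau$ with range $[0,1]$ on $\Theta$. By (F1), choose $\lambda\in(0,1)$ below every positive value of $\tau$ at a vertex. The function $\sigma=\tau-\lambda$ has range $[-\lambda,1-\lambda]$ and vanishes at no vertex.

Apply Lemma 3.2 to $(g_0,g_1,g_2)=(0,\sigma,2f)$. For $q\in[0,1]$, let $\pi_q$ start with $a_1$ with probability $q$, and with $a_0$ otherwise. This determines its frequency vector. By convexity,

$$R(\pi_q)=\eta\max_{\theta\text{ a vertex}}\Big[\max\{0,\sigma(\theta),2f(\theta)\}-q\sigma(\theta)\Big].\tag{2}$$

Take $\pi^0=\pi_{1-\lambda}$.

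In case 1 we have $2f\le-2$ on $\Theta$. Suppose a strategy starts with $a_2$ with probability $w>0$. Moving this probability to $a_0$ gains at least $2\eta w$ under every $\theta$. Hence every MMR strategy has the frequency vector of some $\pi_q$. By (2),

$$R(\pi_q)=\eta\max\{(1-q)(1-\lambda),\ q\lambda\},$$

whose unique minimizer is $q=1-\lambda$.

In case 2 the set $W$ of vertices with $f=1$ is nonempty. At a vertex in $W$, the bracket in (2) equals $2-q\sigma>1$. At any other vertex it is at most $|\sigma|<1$. Therefore

$$R(\pi_q)=\eta\Big(2-q\min_{\theta\in W}\sigma(\theta)\Big),\qquad 0\le q\le1.$$

This is affine in $q$, and its slope is nonzero by the choice of $\sigma$. It is thus not minimized at the interior point $1-\lambda$.

The remaining assertions follow from the construction and from the depth bound on $f$. ■

The first instance separates zero from positive regret. Consequently, all lower bounds for evaluation that we derive from Theorem 3.1 also hold for approximation within any finite factor.

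### B. Prescribed dynamics

We now exchange the roles of the MDP and the uncertainty set. No state or action may be added. The instances need not be plain: the description of $\mathcal R$ uses auxiliary variables.

*Theorem 3.3:* Suppose we are given an MDP and a Boolean circuit $C$ with $k\ge1$ inputs, where $2^k\le v(\mathcal X)$. Let $x^0$ be the frequency vector of the strategy that chooses actions uniformly at random. A randomized polynomial-time algorithm constructs two uncertainty sets for this MDP such that:

1) If $C$ is unsatisfiable, then for both sets $R(x^0)=1$, and $x^0$ is the unique minimizer of $R$.
2) If $C$ is satisfiable and the random choices are good, then for at least one set $R(x^0)>1$, and $x^0$ does not minimize $R$.

*Proof:* On $\mathcal X$, the affine function $c^\top x+c_0$ is the performance under the reward vector $c+c_0(1-\gamma)\mathbf 1$. We may therefore specify rewards as affine functions of $x$. The counterpart of Lemma 3.2 is the following.

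*Lemma 3.4:* Given a convex circuit $f$, one can construct in polynomial time a bounded linear system, and a linear image $\mathcal F$ of its solution set consisting of affine functions, such that $f(x)=\max_{\ell\in\mathcal F}\ell(x)$ for all $x$.

*Proof:* Discard the nodes that do not lead to the output. Give each node and each wire a nonnegative weight $y$, subject to these constraints.

- The output has weight 1. The weight of any other node is the total weight of the wires through which it feeds gates.
- Each input wire of a sum gate has the weight of that gate.
- The weights of the two input wires of a maximum gate add up to the weight of that gate.

By induction from the output, the weights are bounded. Map $y$ to $\ell=\sum_{g\text{ a leaf}}y_g\,g$.

If a gate $g$ reads $g_1,g_2$ through wires $e_1,e_2$, then

$$y_g\,g(x)\ge y_{e_1}g_1(x)+y_{e_2}g_2(x).$$

Summing over the gates and cancelling gives $f(x)\ge\ell(x)$. Equality holds if each maximum gate passes all its weight to an input that is largest at $x$. ■

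We return to the theorem. Let $f$ be given by Lemma 2.3 and Theorem 2.4 for $Q=\mathcal X$, and let $\mathcal F$ be given by Lemma 3.4. States that no strategy reaches have frequency zero throughout $\mathcal X$, and we ignore them. All remaining coordinates of $x^0$ are positive.

*Step 1: rewards that single out $x^0$.* Let $J$ be the set of pairs $(s,a)$ with $|A_s|\ge2$. It is nonempty because $v(\mathcal X)\ge2$. For $j\in J$ let

$$u_j(x)=1-x_j/x^0_j.$$

Some strategy avoids the pair $j$, so $\max_{\mathcal X}u_j=1$. The maximum regret over the rewards $u_j$ is therefore

$$R_0(x)=\max_{j\in J}\,x_j/x_j^0,$$

and $R_0(x^0)=1$.

We claim that $R_0(x)>1$ for every other $x\in\mathcal X$. Let $U$ be the set of remaining pairs, one for each state with a single action. The flow equations at these states give

$$x_U=(I-\gamma P_{UU}^\top)^{-1}(\alpha_U+\gamma P_{JU}^\top x_J),$$

where $P_{UU}$ and $P_{JU}$ are the corresponding blocks of transition probabilities. The inverse is entrywise nonnegative. So $x_J\le x^0_J$ implies $x\le x^0$. Both vectors have the same sum, hence $x=x^0$. This proves the claim.

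*Step 2: rewards that encode $C$.* Fix a state with at least two actions, and two of its pairs $i_1,i_2\in J$. Bounding the coefficients of the members of $\mathcal F$ by linear programming, choose $\varepsilon>0$ with $\varepsilon|\ell(x)|\le1/2$ on $\mathcal F\times\mathcal X$. For a fixed $i\in\{i_1,i_2\}$ and for $\ell\in\mathcal F$, define

$$w_\ell(x)=1+\varepsilon\ell(x)-\big(1+\varepsilon\ell(x^0)\big)\frac{x_i}{x^0_i}.$$

Then $w_\ell(x^0)=0$, and on $\mathcal X$

$$w_\ell(x)\le1+\varepsilon\ell(x),\quad\text{with equality if }x_i=0.\tag{3}$$

Let $\mathcal R_i$ be the convex hull of all the $u_j$ and all the $w_\ell$.

This set has a description of polynomial size. Take nonnegative weights $\mu_0$ and $(\mu_j)_{j\in J}$ that sum to 1. In the system of Lemma 3.4 replace the output weight by $\mu_0$, so that its image $\ell$ ranges over $\mu_0\mathcal F$. The members of $\mathcal R_i$ are exactly the functions

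$$\sum_{j\in J}\mu_ju_j(x)+\mu_0u_i(x)+\varepsilon\big(\ell(x)-\ell(x^0)x_i/x_i^0\big).$$

Regret is convex in the reward, so for $\mathcal R_i$ we have $R=\max\{R_0,R_1\}$, where

$$R_1(x)=\max_{\ell\in\mathcal F,\ x'\in\mathcal X}\big[w_\ell(x')-w_\ell(x)\big].$$

*Step 3: the two cases.* In case 1, inequality (3) gives $R_1(x^0)\le1-\varepsilon$. Thus $R(x^0)=1$, and Step 1 shows that $x^0$ is the unique minimizer.

In case 2, let $x^*$ be a vertex with $f(x^*)=1$. It comes from a deterministic stationary strategy, so $x^*_i=0$ for some $i\in\{i_1,i_2\}$. For that $i$, (3) gives $R(x^0)=R_1(x^0)=1+\varepsilon$.

Put $x^t=(1-t)x^0+tx^*$. For every $\ell\in\mathcal F$,

$$w_\ell(x^t)=t\big(1+\varepsilon\ell(x^*)\big)\ge t/2.$$

Hence $R_1(x^t)\le1+\varepsilon-t/2$. Also $R_0(x^t)\to1$ as $t\to0$. So $R(x^t)<R(x^0)$ for small $t>0$. ■

## IV. MATCHING ALGORITHMS

A type of uncertainty is naturally described by the matrix $H$. It records which linear combinations of rewards are bounded, while the bounds $b$ are data. For a matrix $H$ such that $H\theta\le0$ implies $\theta=0$, define

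$$\nu(H)=\max_b\ v\big(\Theta(H,b)\big).$$

A *feasible basis* of $(H,b)$ is a set $I$ of $d$ linearly independent rows with $H_I^{-1}b_I\in\Theta(H,b)$. The next proposition handles degeneracy by the usual perturbation. Its proof is given in Appendix I.

*Proposition 4.1:*

1) Given $(H,b)$, one can compute in polynomial time a $b'$ such that $(H,b')$ is nondegenerate, and $I\mapsto H_I^{-1}b_I$ maps the feasible bases of $(H,b')$ onto the vertices of $\Theta(H,b)$.
2) There is a $b^*$, of length polynomial in that of $H$, such that $(H,b^*)$ is nondegenerate and has $\nu(H)$ vertices.

*Theorem 4.2:* The evaluation problem and the strategy problem can be solved in time $\nu(H)\,\mathrm{poly}(L)$, and also in time $v(\mathcal X)\,\mathrm{poly}(L)$. For nondegenerate and 0/1 systems they can be solved in time $v(\Theta)\,\mathrm{poly}(L)$.

*Proof:* We begin by listing the vertices of $\Theta$ or of $\mathcal X$ within the stated time.

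For a nondegenerate system, pivoting takes polynomial time per vertex [20]. For an arbitrary system, apply this to $(H,b')$, which has at most $\nu(H)$ vertices, and use Proposition 4.1. For a 0/1 system, fix the coordinates one at a time and prune by linear programming [21].

For $\mathcal X$, build a strategy by backtracking. Take the first unassigned state that is reachable from the support of $\alpha$ through assigned actions, and branch on its action. Stop when no such state remains. This tree has depth at most $|S|$, and its leaves correspond bijectively to the vertices of $\mathcal X$.

To evaluate $R(x)$, solve one linear program over the other polytope for each listed vertex. This also yields a maximizing pair of vertices $(\theta,x')$. It is therefore a separation oracle for the linear program

$$\begin{aligned}\text{min: }&t\\ \text{s.t.: }&t\ge(r_0+\Phi\theta)^\top(x'-x)\quad\text{for all vertices }\theta,\ x',\\ &x\in\mathcal X.\end{aligned}$$

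Each inequality has length $\mathrm{poly}(L)$. By (F3), $\mathrm{poly}(L)$ evaluations give an optimal $x$, and hence an MMR strategy. ■

## V. A DICHOTOMY

We consider three kinds of classes, and attach a number $N$ to each member.

| Members of the class | Unrestricted part of the input | $N$ |
|---|---|---|
| matrices $H$ | $b$, $r_0$, $\Phi$ and the MDP | $\nu(H)$ |
| nondegenerate or 0/1 systems | $r_0$, $\Phi$ and the MDP | $v(\Theta)$ |
| MDPs | the uncertainty set | $v(\mathcal X)$ |

A class is *small* if $N$ is bounded by a polynomial in the length of the member. Otherwise it is *large*.

An arbitrary class may be sparse or undecidable. The hypothesis must therefore be non-uniform, and must apply to every infinite set of input sizes. Below, the length of an advice string is charged to the running time.

*Definition 5.1:* Circuit satisfiability has *exponent $c$ on $K\subseteq\mathbb N$* if some algorithm, with advice depending only on $k$, decides satisfiability of all circuits $C$ with $k\in K$ inputs in time $2^{(c+o(1))k}\mathrm{poly}(|C|)$. *Hypothesis (H)* states that this fails for every $c<1$ and every infinite $K$.

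The Strong Exponential Time Hypothesis (SETH) [22] states that no $c<1$ allows satisfiability of CNF formulas of every fixed width to be decided in time $O(2^{ck})$. For its randomized and non-uniform forms, see [23]. Hypothesis (H) is the non-uniform form, stated for general circuits and required to hold for all large $k$.

*Theorem 5.2:* Consider any class of one of the three kinds.

1) Both problems can be solved in time $N\,\mathrm{poly}(L)$. If the class is small, this is polynomial.
2) Suppose the class is large and either problem can be solved in time $N^c\,\mathrm{poly}(L)$ with $c\ge0$, possibly with advice depending on the member. Then circuit satisfiability has exponent $c$ on an infinite set.

Thus, under (H), each problem is solvable in polynomial time exactly for the small classes. For a large class and $\epsilon>0$, neither is solvable in time $N^{1-\epsilon}\mathrm{poly}(L)$.

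*Proof:* Claim 1 is Theorem 4.2.

For claim 2, choose members with lengths $n_j\ge2$ and numbers $N_j\ge n_j^{\,j}$. Put $k_j=\lfloor\log_2N_j\rfloor$. Passing to a subsequence, we may assume that the $k_j$ increase strictly. Note that $n_j=2^{o(k_j)}$.

The advice for $k_j$ consists of the $j$th member, good random choices for Theorem 2.4, and any advice used by the assumed algorithm. For a class of matrices it also contains the vector $b^*$ of Proposition 4.1, and we work with the system $(H,b^*)$. None of this depends on the circuit to be tested.

Given a circuit $C$ with $k_j$ inputs, apply Theorem 3.1 or Theorem 3.3. The resulting instances have length

$$\mathrm{poly}(n_j,|C|)=2^{o(k_j)}\mathrm{poly}(|C|).$$

With an algorithm for evaluation, we decide satisfiability from the regret of the distinguished strategy. With an algorithm for the strategy problem, we compute the frequency vector of its output and compare it with the distinguished one. At most two calls are needed, and $N_j^c\le2^{c(k_j+1)}$. ■

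For the distinction between polynomial and superpolynomial time, it is enough to exclude exponent $c=0$. For the sharp bound, the hypothesis cannot be weakened.

*Proposition 5.3:* If (H) fails, then there are a large class and an $\epsilon>0$ for which both problems are solvable, with advice, in time $N^{1-\epsilon}\mathrm{poly}(L)$.

*Proof:* Let circuit satisfiability have exponent $c<1$ on an infinite set $K$. Take the cubes $[0,1]^k$ with $k\in K$, for which $N=2^k$.

The regret of a given $x$ at a vertex $\theta\in\{0,1\}^k$ is a rational number computable in polynomial time. So a circuit with $k$ inputs and size $\mathrm{poly}(L)$ can test whether $\theta$ has a prescribed prefix and gives regret at least $t$. Binary search on $t$, followed by a search on the prefix, finds a worst vertex with $\mathrm{poly}(L)$ satisfiability tests.

This solves the evaluation problem and supplies the oracle in the proof of Theorem 4.2. The total time is $2^{(c+o(1))k}\mathrm{poly}(L)$. ■

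For explicit classes no advice is needed, and standard assumptions suffice.

*Corollary 5.4:* Consider a class of nondegenerate or 0/1 systems, or a class of MDPs.

1) Suppose a member with $N\ge2^k$ can be constructed in time $\mathrm{poly}(k)$ for every $k$. Then neither problem is solvable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
2) Suppose a member with $2^k\le N\le2^{k+o(k)}$ can be constructed in time $2^{o(k)}$ for every $k$. Then neither problem is solvable in time $N^{1-\epsilon}\mathrm{poly}(L)$, for any $\epsilon\in(0,1)$, unless randomized SETH fails.

*Proof:* Given a formula with $k$ variables, construct the member and apply Theorem 3.1 or Theorem 3.3, as in the proof of Theorem 5.2. An unsatisfiable formula is always rejected. A satisfiable one is accepted with probability at least $3/4$. The time is polynomial in the first case. In the second it is $2^{(1-\epsilon+o(1))k}$ for every fixed clause width. ■

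We give three examples. In each, the lower bound holds for plain instances with any fixed discount factor. Since CNF formulas have logarithmic depth, the hard MDPs are absorbed after logarithmically many steps.

*Intervals.* For $\Theta=[0,1]^d$ we have $N=2^d$. With $d=k$, the maps $h_t$ can be taken to be the identity, so the reduction is deterministic. Both problems are NP-hard, and under SETH the base 2 is optimal.

*A budget.* Add the constraint $\sum_j\theta_j\le\lfloor\kappa d\rfloor$, for a fixed rational $\kappa\in(0,1/2]$. The system is 0/1 and has $\sum_{j\le\kappa d}\binom dj$ vertices. Under randomized SETH, the optimal base is $\kappa^{-\kappa}(1-\kappa)^{-(1-\kappa)}$.

*Pairwise comparisons.* Let $H$ impose upper and lower bounds on every $\theta_i$ and every difference $\theta_i-\theta_j$. This matrix is totally unimodular. The convex hull $\Gamma$ of its rows is the root polytope of type $A_d$, and $d!\,\mathrm{vol}(\Gamma)=\binom{2d}{d}$ [24].

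For a nondegenerate $b$, associate with each vertex the simplex spanned by the origin and the tight rows. It has volume $1/d!$, and lies both in $\Gamma$ and in the normal cone of the vertex. These simplices have disjoint interiors, so Proposition 4.1 gives $\nu(H)\le\binom{2d}{d}$.

Now perturb $b=\mathbf 1$ as in Proposition 4.1. Each feasible basis of the perturbed system is feasible for $\mathbf 1$, so its rows lie in a facet of $\Gamma$. Each simplex is then the whole intersection of $\Gamma$ with its normal cone, and the simplices cover $\Gamma$. This explicit system therefore has $\binom{2d}{d}$ vertices. Under randomized SETH, the optimal base is 4.

## VI. CONCLUSION

We strengthened the NP-hardness theorem of [2] to a reduction that works over every simple or 0/1 uncertainty set, and over every MDP. It covers both evaluating the maximum regret and finding an MMR strategy, and it loses nothing in the exponent. Under (H), enumeration is therefore optimal in the exponent for every large class of constraint matrices and every large class of dynamics.

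Three questions remain. First, degenerate polytopes are covered through their matrices, and individually when they are 0/1, but we do not classify every single degenerate polytope. Second, restricting both halves of the instance at once can make the problem easy, as happens for randomized shortest paths with interval costs [25]. Third, our bounds for the strategy problem concern exact optima. Approximation can be easier [26], and calls for a classification of its own.

## APPENDIX I
## PROOF OF PROPOSITION 4.1

For a set $I$ of $d$ linearly independent rows and a row $i\notin I$, let

$$\Delta_{I,i}(b)=b_i-H_iH_I^{-1}b_I.$$

This is a linear form in $b$, with coefficient 1 on $b_i$ and with length polynomial in that of $H$. The set $I$ is a feasible basis exactly when $\Delta_{I,i}(b)\ge0$ for all $i\notin I$.

*Step 1: perturbation.* Put $b'_i=b_i+\xi^i$ with $\xi>0$. Then $\Theta(H,b')$ contains $\Theta(H,b)$, so it is nonempty. Each $\Delta_{I,i}(b')$ is a nonzero polynomial in $\xi$, of degree at most $m$ and with constant term $\Delta_{I,i}(b)$. Its coefficients have polynomial length. Hence, for a suitable $\xi=2^{-\mathrm{poly}}$, each of these polynomials has the sign of its lowest-order nonzero coefficient.

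It follows that no $\Delta_{I,i}(b')$ vanishes, so $(H,b')$ is nondegenerate. It also follows that every feasible basis for $b'$ is feasible for $b$.

Let $\theta$ be a vertex of $\Theta(H,b)$, and choose a linear objective maximized only at $\theta$. Let $I$ be a basis for $b'$ that is both primal and dual feasible for this objective. Dual feasibility does not depend on the right-hand side, and $I$ is feasible for $b$. So $I$ is optimal for $b$, and $H_I^{-1}b_I=\theta$. This proves claim 1.

*Step 2: a short maximizer.* Apart from the bound on $\xi$, Step 1 applies to real $b$ as well, and the perturbation does not decrease the number of vertices. Thus $\nu(H)$ is attained at some $\hat b$ at which no $\Delta_{I,i}$ vanishes. The system

$$\operatorname{sign}\big(\Delta_{I,i}(\hat b)\big)\,\Delta_{I,i}(b)\ge1\qquad\text{for all }I\text{ and }i\notin I$$

is satisfied by a large multiple of $\hat b$. Each of its inequalities has polynomial length, so by (F2) it has a solution $b^*$ of polynomial length. The system $(H,b^*)$ is nondegenerate and has the same feasible bases as $(H,\hat b)$. It therefore has $\nu(H)$ vertices. ■
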